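\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Beyond Loop Decay: Convergent Resummed Cluster Expansions for Stable Tensor Networks and Uniformly Gapped Injective PEPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cluster corrections to belief propagation (BP) are known to converge when loops decay faster than a fixed exponential rate, which confines the theory to weak coupling. We remove this restriction for the linked-cluster form of the expansion, truncated with a smooth cutoff. First, for complex tensor networks on bounded-degree graphs, we characterize when this expansion converges exponentially, bond by bond and uniformly over all ways of cutting bonds with the messages. It does so if and only if the contraction stays nonzero under small complex changes in the strength of the cut and uncut bonds. Second, for projected entangled pair states (PEPS) on lattices of any dimension, we prove convergence from a finite-size test of short-range correlation that needs to hold at one length scale only. Third, a uniformly injective PEPS passes this test if its parent Hamiltonian keeps a constant gap, however small, when any bonds are cut and any terms are removed. At fixed bond dimension, each result gives a deterministic polynomial-time approximation algorithm. As an example, the expansion of the Ising model around its paramagnetic fixed point converges throughout the paramagnetic phase in every dimension.
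\end{abstract}

\maketitle

\section{Introduction}

Tensor networks describe partition functions, quantum states and quantum circuits in a common language, and nearly every use of them ends in a contraction. Contraction is \#P-hard in general~\cite{SWVC}. Belief propagation (BP) replaces it by a local computation that is exact on trees, and it has become a standard tool on graphs with loops as well~\cite{review}.

Midha and Zhang~\cite{MZ} gave this method an error theory. They reorganized the loop series~\cite{CC,Evenbly} into a cluster expansion of the free energy. They proved exponential convergence under \emph{loop decay}: every loop correction obeys $|Z_l|\le e^{-c|l|}$, with $c$ above a threshold set by the degree of the graph. They then asked which networks have a convergent expansion, and suggested that convergence reflects short-range correlation.

Part of this picture has since been confirmed, since decay of loops and strings forces correlations to decay~\cite{MSTA}. But loop decay is a weak-coupling condition, and a single strong loop violates it. For projected entangled pair states (PEPS) it has been derived when the tensors are sufficiently close to isometries~\cite{MZMAG}. This leaves open what happens when the correlation length is finite but large.

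We address both the question and the suggestion. We use the linked-cluster form of the expansion and make one change to the algorithm: the sharp cutoff on cluster size is replaced by explicit weights between zero and one. We prove three results.
\begin{enumerate}
\item \emph{A necessary and sufficient condition} (Theorem~\ref{thm:main}). Cutting some bonds with the messages gives a \emph{cavity network}. For complex tensors on any bounded-degree graph, the expansion converges exponentially, bond by bond and in all cavity networks, exactly when those networks stay nonzero under small complex changes of the bond strengths.
\item \emph{Short-range correlation suffices for PEPS} (Theorem~\ref{thm:peps}). On a lattice of any dimension, suppose that the effect of cutting a bond is nearly independent of the boundary condition at distance $R$, in every cavity network. Then the expansion converges. One value of $R$, with a tolerance inverse polynomial in $R$, is enough.
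\item \emph{A uniform gap suffices} (Theorem~\ref{thm:gap}). A uniformly injective PEPS on such a lattice passes this test if its parent Hamiltonian has a constant gap with any bonds cut and any terms removed. The gap may be small and the tensors may be far from isometries.
\end{enumerate}
At fixed bond dimension each result gives a deterministic polynomial-time approximation algorithm. The exponents supplied by our proofs are very large, and we make no claim about practical running times.

\subsection{Comparison with existing work}

Linked-cluster expansions, often with heuristic resummation, are a classical numerical tool~\cite{Rigol}. They were combined with BP in Refs.~\cite{Welling,Gray}, and they inherit convergence from loop decay~\cite{MSTA}. Our theorems do not assume loop decay.

Schwarz, Buerschaper and Eisert~\cite{SBE} compute local observables of injective PEPS under a uniform gap assumption by contracting a patch of logarithmic radius. In three or more dimensions this takes quasi-polynomial time. We obtain polynomial time in every dimension, from a gap assumption that is stronger in that it involves more Hamiltonians. Our finite-size test is related to local topological order~\cite{CMPS} and to the boundary-state conditions of Ref.~\cite{KLP}. Its proof uses three earlier ideas: building a PEPS by local steps~\cite{GMC}, viewing a coarse-grained state as a weak perturbation of a product state~\cite{Yarotsky}, and a subcritical recursion like that of Anand and Jerrum~\cite{AJ}.

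Theorems~\ref{thm:main} and~\ref{thm:peps} are modeled on the theory of complete analyticity for classical spin systems on $\mathbb Z^d$~\cite{DS,OP}; see Ref.~\cite{ShaoShi} for recent progress on general graphs. That theory starts from a probability measure, which a complex network does not supply. Barvinok's interpolation method~\cite{Barvinok,PR}, from which we take our cutoff map, allows complex weights. However, it requires a zero-free path to a solvable instance, as does Regts' derivation of spatial mixing from zero-freeness~\cite{Regts}. Chen, Liu and Vigoda~\cite{CLV} need only a zero-free neighborhood of an instance and its pinnings, but their algorithm is randomized and requires nonnegative weights. Theorem~\ref{thm:main} assumes neither a path nor positivity.

\subsection{Organization}

Section~\ref{sec:bp} fixes notation. Section~\ref{sec:cluster} defines the expansion and characterizes its convergence, and Section~\ref{sec:peps} treats PEPS. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:ising} applies the results to the Ising model, and Section~\ref{sec:disc} discusses open problems. The theorems are proved in the Supplementary Material.

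\section{Belief Propagation}\label{sec:bp}

\subsection{Tensor networks and messages}

Let $G=(V,E)$ be a graph with $N$ vertices and degree at most $\Delta$. Each vertex carries a complex tensor and each edge is a bond of dimension $\chi$. Contracting all bonds gives a number $\ZZ$. Two bonds are adjacent if they share a vertex, and $B_R(e)$ is the set of bonds within $R$ adjacency steps of $e$.

Each bond $e=(v,w)$ also carries two messages, normalized so that $\mu_{v\to w}\star\mu_{w\to v}=1$, where $\star$ denotes contraction. Their outer product is a rank-one projector $\mathcal P_e$, and we set $\mathcal P_e^\perp=1-\mathcal P_e$. To \emph{cut} $e$ is to insert $\mathcal P_e$ on it, so that each endpoint sees only its incoming message. Cutting every bond gives a product $Z_0$ of local factors, which we assume to be nonzero.

The messages form a BP fixed point if each tensor, contracted with all but one of its incoming messages, is proportional to the remaining outgoing message. In that case $Z_0$ is the BP approximation. Our theorems apply to any messages that meet their hypotheses, whether or not they form a fixed point.

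\subsection{Cavity networks}

For $t\in\mathbb C^E$, insert $\mathcal P_e+t_e\mathcal P_e^\perp$ on every bond, contract, and divide by $Z_0$. The result $Z(t)$ is \emph{multi-affine}, meaning that it has degree at most one in each $t_e$. For $X\subseteq E$ with indicator vector $1_X$, the number
\begin{equation}
c(X)=Z(1_X)
\end{equation}
is the normalized value of the cavity network in which the bonds outside $X$ are cut. Thus $c(\emptyset)=1$ and $\ZZ=Z_0\,c(E)$. If $X$ and $Y$ share no vertex, then $c(X\cup Y)=c(X)c(Y)$.

We write $X+e$ and $X-e$ for adding and removing a bond. The \emph{cavity ratio} of $e$ is
\begin{equation}
r_e(t)=\frac{Z(t)|_{t_e=1}}{Z(t)|_{t_e=0}},\qquad r_e(X)=r_e(1_X)=\frac{c(X+e)}{c(X-e)}.
\end{equation}

\section{Cluster expansion}\label{sec:cluster}

\subsection{Physical intuition}

Any function $g$ of the set of uncut bonds has a linked-cluster expansion
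\begin{equation}\label{eq:mobius}
g(X)=\sum_{C\subseteq X}\hat g(C),\qquad \hat g(C)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}g(B).
\end{equation}
If each bond of $X$ is kept with probability $p$ and cut otherwise, the mean of $g$ is $\sum_{C\subseteq X}\hat g(C)p^{|C|}$. So the expansion is a Taylor series in $p$, evaluated at $p=1$. A sharp cutoff on $|C|$ is sensitive to the whole disk $|p|\le1$, most of which has no physical meaning. The smooth cutoff below depends only on a thin neighborhood of the physical interval $[0,1]$.

\subsection{Formal definition}

A \emph{free energy} is a function $f$ with $e^{f(X)}=c(X)$ that is additive over vertex-disjoint sets. When $c>0$ we take the real logarithm. Its increments are $\partial_ef(X)=f(X+e)-f(X-e)$.

Additivity makes $\hat f(C)$ vanish unless $C$ is connected. At a BP fixed point a dangling bond does not change $c$, so for $c>0$ only generalized loops contribute. When the series of Ref.~\cite{MZ} converges absolutely, it defines a free energy, and $\hat f(C)$ collects its clusters whose loops cover exactly $C$.

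\begin{defn}[Smoothly truncated expansion]
Fix $\kappa>0$ and put $z_\kappa=1-e^{-1/\kappa}$. Let $J_1,J_2,\dots$ be independent with $\Pr[J_i=j]=\kappa z_\kappa^j/j$ for $j\ge1$. The truncation of $g$ at order $m$ is
\begin{equation}\label{eq:trunc}
g_m(X)=\sum_{C\subseteq X}\omega_m(|C|)\,\hat g(C),\qquad \omega_m(k)=\Pr[J_1+\dots+J_k\le m].
\end{equation}
\end{defn}
The weights $\omega_m(k)$ vanish for $k>m$ and tend to one as $m\to\infty$. Apart from the choice of $\kappa$, they do not depend on the network.

We regard $g$ as a function of the bits $X_e\in\{0,1\}$. A function of only $k$ bits is a polynomial of degree at most $k$. The next definition therefore covers any exponentially convergent series whose terms of order $k$ involve $O(k)$ bonds each.

\begin{defn}[Expandable functions]
A function $g$ is $(M,\alpha)$-\emph{expandable} if $|g|\le M$ and, for every $k\ge0$, some polynomial of degree at most $k$ is within $Me^{-\alpha k}$ of $g$ on all of $\{0,1\}^E$.
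\end{defn}

\begin{lemma}[The smooth cutoff is universal]\label{lem:cutoff}
If $g$ is $(M,\alpha)$-expandable and $\kappa\le\kappa_0(\alpha)$, then $|g(X)-g_m(X)|\le CMe^{-\alpha'm}$ for all $X$ and $m$. The constants $C,\alpha'>0$ depend only on $\alpha$ and $\kappa$.
\end{lemma}

\begin{defn}[Stability]
Let $\Omega_\varepsilon=\{z:|z|\le\varepsilon\}\cup\{z:|z-1|\le\varepsilon\}$. A network with messages is $\varepsilon$-\emph{stable} if $Z(t)\ne0$ for all $t\in\Omega_\varepsilon^E$.
\end{defn}
Stability concerns only bonds that are nearly cut or nearly uncut. The radius $\varepsilon$ can be any positive constant.

\begin{theorem}[Convergence is equivalent to stability]\label{thm:main}
For a family of complex tensor networks with messages, of degree at most $\Delta$, the following are equivalent. All constants are uniform over the family.
\begin{enumerate}
\item[(a)] There is $\varepsilon>0$ such that every network is $\varepsilon$-stable.
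\item[(b)] There are $M,\alpha>0$ such that every network has a free energy whose increments $\partial_ef$ are all $(M,\alpha)$-expandable.
\item[(c)] There are $\kappa,M,\alpha>0$ such that every network has a free energy with
\begin{equation}\label{eq:conv}
|\partial_ef(X)-\partial_ef_m(X)|\le Me^{-\alpha m}\qquad\text{for all }e\in E,\ X\subseteq E,\ m\ge0.
\end{equation}
\end{enumerate}
The constants in each statement depend only on $\Delta$ and the constants in any other one. When the statements hold, the ratios $r_e$ are also expandable with uniform constants.
\end{theorem}

Adding the bonds one at a time in Eq.~\eqref{eq:conv} gives $|f(E)-f_m(E)|\le|E|Me^{-\alpha m}$, the form of the error bound in Ref.~\cite{MZ}. Loop decay is a special case of (a). Indeed, at a fixed point $Z(t)$ is the loop gas with weights $Z_l\prod_{e\in l}t_e$. If $c$ is strictly above the Koteck\'y--Preiss threshold~\cite{KP}, this gas still meets their criterion for small $\varepsilon$, and so $Z(t)\neq0$.

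\subsection{Toy example}

A triangle at a BP fixed point has $Z(t)=1+Z_l\,t_1t_2t_3$. Consider all disjoint unions of triangles with $|Z_l|\le8$ and $|1+Z_l|\ge1/2$. The series of Ref.~\cite{MZ} diverges whenever some $|Z_l|>1$. Interpolation in a common parameter $t_e=t$ is blocked too, because the zeros of the family fill the circle $|t|=1/2$. Nevertheless the family is $\frac1{100}$-stable. Stability thus supplies no common zero-free path. The proof of Theorem~\ref{thm:main} constructs a different path for each bond.

\section{Short-range correlated PEPS}\label{sec:peps}

In this section $G$ has \emph{dimension $d$}: every ball of radius $r\ge1$ contains at most $C_0r^d$ vertices. A PEPS of bond dimension $D$ is given by maps $A_v$ from the virtual legs at $v$ to a physical space. Its squared norm is a tensor network with $\chi=D^2$, whose messages we take to be positive semidefinite matrices.

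To describe cavity states, attach a $D$-dimensional ancilla to each leg. A bond then has two legs and two ancillas. Let $\phi_e^1=\sum_i|ii\rangle|00\rangle$. Let $\phi_e^0$ be the product of purifications of the two incoming messages, one at each endpoint. Then
\begin{equation}
\psi_X=\Big(\bigotimes_vA_v\Big)\bigotimes_e\phi_e^{X_e}
\qquad\text{satisfies}\qquad \|\psi_X\|^2=Z_0\,c(X).
\end{equation}
We write $\langle O\rangle_X$ for the normalized expectation in $\psi_X$. The physical value is $\langle O\rangle_E$.

\subsection{A finite-size test}

The \emph{patch} of $e$ consists of the vertices touched by $B_R(e)$. For $Y\subseteq B_R(e)$, contract the norm network on the patch with the bonds of $Y$ uncut, the rest of $B_R(e)$ cut, and all other legs open. This gives a positive semidefinite matrix $\Gamma_Y$ from the open ket legs to the open bra legs.

\begin{defn}[Screening]
A PEPS with messages is $(R,\eta,K)$-\emph{screened} if, for every bond $e$ and every $Y\subseteq B_R(e)-e$, there is $\lambda\in[1/K,K]$ with
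\begin{equation}\label{eq:screen}
(1-\eta)\lambda\,\Gamma_Y\le\Gamma_{Y+e}\le(1+\eta)\lambda\,\Gamma_Y.
\end{equation}
\end{defn}
In words, no boundary condition on the patch, even an entangled one, moves the cavity ratio at its center away from $\lambda$ by more than a relative amount $\eta$. For a translation-invariant PEPS this is a finite list of matrix inequalities.

\begin{theorem}[Screening implies convergence]\label{thm:peps}
There is $\eta_0=\eta_0(\Delta,C_0,d)>0$ with the following property. Suppose a PEPS with positive semidefinite messages, on a graph of dimension $d$, is $(R,\eta,K)$-screened for some $R\ge1$ with
\begin{equation}
\eta\le\eta_0R^{-2d(d+1)}.
\end{equation}
Then its norm network satisfies (a)--(c) of Theorem~\ref{thm:main} with the real free energy. Moreover, for every operator $O$ on $k\ge1$ sites, the function $g(X)=\langle O\rangle_X$ obeys
\begin{equation}
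|g(X)-g_m(X)|\le C^k\|O\|e^{-\alpha m}.
\end{equation}
All constants, including $\kappa$, depend only on $\Delta,C_0,d,R,K$.
\end{theorem}
Injectivity is not assumed. The proof shows that screening makes $\psi_X$ \emph{exactly} the output of a constant-depth circuit of nearly unitary gates. We then expand in the failure of unitarity, which is small even when the loop corrections are not.

\subsection{Gapped parent Hamiltonians}

A PEPS is $\nu$-\emph{injective} if each $A_v$ is injective with singular values in $[\nu,1]$. We then identify the physical space with the range of $A_v$. For $e=(v,w)$ and $x\in\{0,1\}$, let $h_e^x$ be the orthogonal projector on the sites $v,w$ whose kernel is $(A_v\otimes A_w)(\phi_e^x\otimes\text{anything})$. The sum $\sum_eh_e^1$ is the usual parent Hamiltonian, with the ancillas included.

\begin{theorem}[A uniform gap implies screening]\label{thm:gap}
Consider a $\nu$-injective PEPS on a graph of dimension $d$, with positive semidefinite messages obeying $\tr\mu_{v\to w}\tr\mu_{w\to v}\le\Theta$. Suppose that for all disjoint $X,X'\subseteq E$ the Hamiltonian
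\begin{equation}\label{eq:ham}
\sum_{e\in X}h_e^1+\sum_{e\in X'}h_e^0
\end{equation}
has no eigenvalue in $(0,\gamma)$. Then the hypothesis of Theorem~\ref{thm:peps} holds, with $R$ and $K$ depending only on $\Delta,C_0,d,D,\nu,\Theta,\gamma$.
\end{theorem}
Positive semidefinite BP fixed points satisfy the message bound with $\Theta=D/\nu^2$, because $\nu^2\le A_v^\dagger A_v\le1$ bounds the condition number of each outgoing message by $\nu^{-2}$.

\section{Algorithms}\label{sec:alg}

The algorithm enumerates small clusters, contracts each one with messages on its boundary, and adds the results according to Eqs.~\eqref{eq:mobius} and~\eqref{eq:trunc}. The paths and circuits in our proofs are never computed.

\begin{corollary}[Polynomial-time contraction]
Fix $\Delta$, $\chi$ and $\varepsilon$. Given an $\varepsilon$-stable network and its messages, a deterministic algorithm computes $\ZZ$ to relative error $\delta$ in $\poly(N/\delta)$ arithmetic operations. Under the hypotheses of Theorem~\ref{thm:peps} or~\ref{thm:gap}, with all constants and local dimensions fixed, this applies to the PEPS norm. In addition, a $k$-site expectation value is computed to error $\delta\|O\|$ in $e^{O(k)}\poly(1/\delta)$ operations.
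\end{corollary}

\begin{proof}
Suppose $g(X)$ depends only on the components of $X$ that touch $k$ given vertices. Then $\hat g(C)=0$ unless every component of $C$ touches one of them. Exploring outward from these vertices specifies such a set with $|C|\le m$ by at most $\Delta(k+m)$ binary choices. So $g_m$ has $e^{O(k+m)}$ terms. For $g=r_e$ or $g=\langle O\rangle$, each term costs $e^{O(k+m)}$ operations by direct contraction. Theorem~\ref{thm:peps} now gives the claim about observables.

For the contraction, order the bonds and write $\ZZ=Z_0\prod_jr_{e_j}(\{e_1,\dots,e_{j-1}\})$. Each factor is expandable by Theorem~\ref{thm:main} and bounded away from zero by Eq.~\eqref{eq:annulus} below. By Lemma~\ref{lem:cutoff}, order $m=O(\log(N/\delta))$ suffices. No branch of the logarithm has to be chosen.
\end{proof}

\section{Benchmark: Ising Model}\label{sec:ising}

The benchmark of Ref.~\cite{MZ} is the ferromagnetic Ising model at zero field and inverse temperature $\beta$. Cutting a bond with the paramagnetic fixed point deletes its coupling. Hence
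\begin{equation}\label{eq:ising}
c(X)=2^{-N}\sum_{s\in\{\pm1\}^V}\prod_{(v,w)\in X}(1+\tau s_vs_w),\qquad\tau=\tanh\beta.
\end{equation}

\begin{corollary}
Let $d\ge2$ and $\beta<\beta_c(d)$. On boxes in $\mathbb Z^d$, and on tori of sufficiently large side, the Ising network with paramagnetic messages satisfies (a)--(c) of Theorem~\ref{thm:main}, uniformly in the volume.
\end{corollary}

\begin{proof}
As in Ref.~\cite{VWPC}, we write the model as a PEPS norm. Take $D=2$, all messages equal to the identity divided by $\sqrt2$, and
\[
A_v|y_1\dots y_n\rangle=\sum_{s=\pm1}\Big(\frac12\prod_i\frac{1+\sqrt\tau\,sy_i}{\sqrt2}\Big)^{1/2}|s,y_1\dots y_n\rangle,\qquad y_i=\pm1.
\]
An uncut bond contributes $1+\tau s_vs_w$ to the norm and a cut bond contributes $1$, which reproduces Eq.~\eqref{eq:ising}.

Each $\Gamma_Y$ is diagonal. For $e=(v,w)$, its index $y$ acts as a set of real fields on spins at distance at least $R$ from $v$ and $w$. The ratio of diagonal entries of $\Gamma_{Y+e}$ and $\Gamma_Y$ is $1+\tau\langle s_vs_w\rangle_{Y,y}\in[1-\tau,1+\tau]$. By monotone coupling it varies with $y$ by at most $2(\langle s_v\rangle^+_Y+\langle s_w\rangle_Y^+)$, where the boundary spins are now fixed to $+1$. Griffiths' inequality bounds each term by the magnetization at the center of a ball of radius $R$ in $\mathbb Z^d$ with plus boundary condition. For $\beta<\beta_c$ this decays exponentially in $R$~\cite{DRT}. So Theorem~\ref{thm:peps} applies for large $R$.
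\end{proof}

Analyticity of the Ising pressure in this range is known~\cite{Ott}; the point here is convergence of the corrections to BP. On the square lattice the corollary covers the whole interval between the BP transition at $\beta\approx0.347$ and the true one at $\beta\approx0.441$. This is where Ref.~\cite{MZ} found numerically that the paramagnetic fixed point gives the faster expansion.

\section{Discussion}\label{sec:disc}

With a smooth cutoff, cluster corrections do not need weak coupling. For complex networks of bounded degree, uniform exponential convergence over cavity networks is equivalent to stability. For PEPS in finite dimension it follows from screening at one scale, and hence from injectivity and a uniform gap.

Several questions remain. Our hypotheses involve all cavity networks, and we do not know what follows from the gap of a single parent Hamiltonian. We take the messages as given, so the search for a good fixed point~\cite{MSTA} is a separate problem. We prove no convergence result for the sharp cutoff or for symmetry-broken phases. Finally, the constants obtained from stability are iterated exponentials in $1/\varepsilon$. Better rates, and numerical tests with moderate $\kappa$, would show how useful the smooth cutoff is in practice.

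\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

Let $\Sigma_\rho$ be the set of complex numbers within distance $\rho$ of $[0,1]$. It is the convex hull of $\Omega_\rho$. We write $t^C=\prod_{e\in C}t_e$.

We prove expandability through one observation. Suppose that, for some $0<\theta<1$,
\begin{equation}\label{eq:graded}
g=\sum_{j\ge0}g^{(j)},\qquad\deg g^{(j)}\le b(j+k),\qquad|g^{(j)}|\le M\theta^j\ \text{ on }\{0,1\}^E.
\end{equation}
Keeping the terms with $b(j+k)\le n$ gives a polynomial of degree at most $n$. Hence $g$ is expandable with constants $M\theta^{-k}/(1-\theta)$ and $b^{-1}\log(1/\theta)$.

\section{The smooth cutoff}\label{app:cutoff}

\begin{lemma}[Analytic extension]\label{lem:ext}
If $g$ is $(M,\alpha)$-expandable, its multi-affine extension $g(t)=\sum_C\hat g(C)t^C$ is bounded by $C(\alpha)M$ on $\Sigma_\rho^E$, for some $\rho=\rho(\alpha)>0$.
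\end{lemma}

\begin{proof}
The ellipse $\{(1+\cos w)/2:|\operatorname{Im}w|\le\alpha/2\}$ contains some $\Sigma_\rho$. So we may write $t_e=(1+\cos(x_e+iy_e))/2$ with real $x_e$ and $|y_e|\le\alpha/2$. Let $q$ be multi-affine, of degree at most $k$, and bounded by one on $\{0,1\}^E$. Then it is bounded by one on $[0,1]^E$. The entire function
\[
\zeta\mapsto q\Big(\big(\tfrac12(1+\cos(x_e+\zeta y_e))\big)_{e\in E}\Big)
\]
has exponential type at most $k\alpha/2$ and is bounded by one on the real axis. By the Phragm\'en--Lindel\"of principle, its value at $\zeta=i$ obeys $|q(t)|\le e^{k\alpha/2}$.

Let $p_k$ be the approximating polynomials of $g$, made multi-affine using $X_e^2=X_e$. On the cube, $|p_0|\le2M$ and $|p_k-p_{k-1}|\le2Me^{-\alpha(k-1)}$. Apply the bound above to each term of $g=p_0+\sum_{k\ge1}(p_k-p_{k-1})$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
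Let $\kappa\le\rho/2$ and $h(p)=\sum_{C\subseteq X}\hat g(C)p^{|C|}$. By Lemma~\ref{lem:ext}, $|h|\le C(\alpha)M$ on $\Sigma_\rho$. Following Ref.~\cite{Barvinok}, put $\varphi(z)=-\kappa\log(1-z)$. For $|z|\le z'=1-e^{-1-1/\kappa}$ we have
\[
-\kappa\log2\le\operatorname{Re}\varphi(z)\le1+\kappa,\qquad|\operatorname{Im}\varphi(z)|\le\kappa\pi/2,
\]
so $\varphi(z)\in\Sigma_\rho$. Also $\varphi(z_\kappa)=1$, and $x\mapsto\varphi(z_\kappa x)$ is the generating function of $J_1$. Therefore $g(X)=h(\varphi(z_\kappa))$, while $g_m(X)$ is the Taylor polynomial of degree $m$ of $h\circ\varphi$, evaluated at $z_\kappa$. Cauchy's estimate bounds their difference by $C(\alpha)M\sum_{j>m}(z_\kappa/z')^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Leftrightarrow$(c)]
Assume (b). The function $X_e\,\partial_ef(X)=\sum_{e\in C\subseteq X}\hat f(C)$ is $(Me^\alpha,\alpha)$-expandable, and its truncation is $X_e\,\partial_ef_m(X)$. Lemma~\ref{lem:cutoff} gives (c). Conversely, $\partial_ef_m$ has degree at most $m$ and vanishes for $m=0$, so (c) gives (b).
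\end{proof}

\section{Convergence implies stability}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (b)$\Rightarrow$(a)]
Let $F$ be the multi-affine extension of $f$. By Lemma~\ref{lem:ext}, every $|\partial_eF|$ is at most some constant $M'$ on $\Sigma_\rho^E$.

We first record a fact about one variable. Let $\Phi$ be analytic with $|\Phi|\le1$ in the interior of $\Sigma_\rho$. The Schwarz--Pick lemma gives $\theta_0=\theta_0(\rho)<1$ with $|\Phi(1)-\Phi(0)|\le\theta_0|1-\overline{\Phi(0)}\Phi(1)|$. The last modulus is at most $2(1-|\Phi(0)|)+|\Phi(1)-\Phi(0)|$. Hence $x_0|\Phi(1)-\Phi(0)|\le1-|\Phi(0)|$, where $x_0=(1-\theta_0)/(2\theta_0)$. Using also the symmetric bound, we get
\begin{equation}\label{eq:pick}
|(1-x)\Phi(0)+x\Phi(1)|\le1\qquad\text{for all }x\in\Omega_{x_0}.
\end{equation}

Fix $t\in\Omega_\varepsilon^E$, where $\varepsilon=e^{-M'}\min(1/4,x_0/2)$. For $\Lambda\subseteq E$, $z\in\Sigma_\rho^{E\setminus\Lambda}$ and an entire function $\varphi$ on $\mathbb C^E$, define
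\[
I_\Lambda[\varphi](z)=\sum_{X\subseteq\Lambda}t^X(1-t)^{\Lambda\setminus X}\,(\varphi e^F)(1_X,z).
\]
We claim that $I_\Lambda[1]\neq0$ and $|I_\Lambda[\varphi]/I_\Lambda[1]|\le\sup_{\Sigma_\rho^E}|\varphi|$. This is clear for $\Lambda=\emptyset$.

Assume the claim for $\Lambda$, take $e\notin\Lambda$, and fix the coordinates of $z$ other than $z_e$. Let $q$ be the ratio of $I_\Lambda[1]$ at $z_e=1$ and at $z_e=0$. The claim with $\varphi=e^{\pm\partial_eF}$ gives $|q|^{\pm1}\le e^{M'}$. Therefore $I_{\Lambda+e}[1]=(1-t_e+t_eq)\,I_\Lambda[1]|_{z_e=0}$ is nonzero. Moreover,
\[
\frac{I_{\Lambda+e}[\varphi]}{I_{\Lambda+e}[1]}=(1-x)\Phi(0)+x\Phi(1),\qquad x=\frac{t_eq}{1-t_e+t_eq},\qquad\Phi(z_e)=\frac{I_\Lambda[\varphi]}{I_\Lambda[1]}.
\]
Here $x$ is within $2\varepsilon e^{M'}\le x_0$ of $0$ or $1$, so Eq.~\eqref{eq:pick} completes the induction. Finally, $Z(t)=I_E[1]\ne0$.
\end{proof}

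\section{Stability implies convergence}

This section proves (a)$\Rightarrow$(b) and the last claim of Theorem~\ref{thm:main}. We first show that cavity ratios are nearly local. Well-separated bonds then interact weakly and can be switched on together. Doing so in finitely many rounds gives a zero-free path.

We may assume $\varepsilon\le1/4$, and in this section we set $K=1+1/\varepsilon$. Since $Z(t)=(1+t_e(r_e-1))\,Z(t)|_{t_e=0}$ is nonzero for $|t_e|\le\varepsilon$, we have $|r_e-1|<1/\varepsilon$. The disk around $t_e=1$ gives the same bound for $1/r_e$. Thus
\begin{equation}\label{eq:annulus}
1/K\le|r_e(t)|\le K\qquad\text{on }\Omega_\varepsilon^E.
\end{equation}

\subsection{Locality of cavity ratios}

Call a multi-affine polynomial $p(s)=\sum_Bp_Bs^B$ \emph{$\rho$-free} if it has no zero with all $|s_a|\le\rho$. The next lemma is the contraction method of Asano and Ruelle~\cite{Asano}.

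\begin{lemma}[Coefficientwise products]\label{lem:asano}
If $p$ is $\rho$-free, then $|p_B|<\rho^{-|B|}|p_\emptyset|$ for $B\ne\emptyset$. If also $p'$ is $\rho'$-free, then $\sum_Bp_Bp'_Bs^B$ is $\rho\rho'$-free.
\end{lemma}

\begin{proof}
Set the variables in $B$ equal to $\zeta$ and the others to zero. All roots in $\zeta$ have modulus above $\rho$, which gives the first claim. For the second, rescale so that $\rho=\rho'=1$. By the first claim, if $A+Bx+Cy+Dxy$ is $1$-free, then so is $A+Ds$. Apply this to $p(x)p'(y)$, one pair $(x_a,y_a)$ at a time.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
There is $\xi=\xi(\varepsilon,\Delta)$ such that $|r_e(t)-r_e(t')|\le2Ke^{-R/\xi}$ whenever $t,t'\in\Omega_{\varepsilon/4}^E$ agree on $B_R(e)$.
\end{lemma}

\begin{proof}
For $X\subseteq E-e$, let $t_X$ equal $t$ on $X$ and zero elsewhere, and define $t'_X$ in the same way. Put
\[
h(X)=\frac{r_e(t_X)-r_e(t'_X)}{2K},\qquad W(X)=|Z(t_X)|^2\,|Z(t'_X)|^2>0.
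\]
We must bound $h(E-e)$. For $A\subseteq E-e$, define
\[
H_A(s)=\frac{\sum_{X\subseteq A}h(X)W(X)s^{|A\setminus X|}}{\sum_{X\subseteq A}W(X)s^{|A\setminus X|}}.
\]

\emph{Step 1: $H_A$ is analytic and $|H_A|\le1$ for $|s|\le s_0=(\varepsilon/4)^4$.} Given $|s_a|\le\varepsilon/4$, let $\tilde t_a=t_a/(1+s_a)$ on $A$ and $\tilde t_a=0$ elsewhere. Then $\tilde t\in\Omega_\varepsilon^E$. Since $Z$ is multi-affine,
\begin{align*}
\sum_{X\subseteq A}Z(t_X)\,s^{A\setminus X}&=(1+s)^A\,Z(\tilde t),\\
\sum_{X\subseteq A}(r_e(t_X)-\zeta)Z(t_X)\,s^{A\setminus X}&=(1+s)^A\,Z(\tilde t)\,(r_e(\tilde t)-\zeta).
\end{align*}
So the first polynomial is $\varepsilon/4$-free, and so is the second whenever $|\zeta|>K$. The same holds for $t'$, and after conjugating the coefficients. Multiply four such polynomials coefficientwise. By Lemma~\ref{lem:asano}, for scalar $|s|\le s_0$ and $|\zeta|>K$, neither $\sum_XW(X)s^{|A\setminus X|}$ nor $\sum_X(r_e(t_X)-\zeta)W(X)s^{|A\setminus X|}$ vanishes. Hence the weighted average of $r_e(t_X)$ has modulus at most $K$. The same is true for $t'$, which proves the step.

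\emph{Step 2: random dilution.} For $s>0$, $H_A(s)$ is the mean of $h$ over a random subset of $A$. Let $\theta\in(0,1)$ be the harmonic measure of the slit $[1/4,1/2]$ in the slit unit disk, seen from $0$. The two-constants theorem gives $s(A)\in[s_0/4,s_0/2]$ with
\[
|h(A)|=|H_A(0)|\le|H_A(s(A))|^\theta.
\]
Define a Markov chain by $X_0=E-e$, drawing $X_{i+1}\subseteq X_i$ from the above distribution with $s=s(X_i)$. Then $|h(X_i)|\le\mathbb E\big[|h(X_{i+1})|\;\big|\;X_i\big]^\theta$. By Jensen's inequality,
\begin{equation}\label{eq:chain}
|h(X_0)|\le\big(\mathbb E|h(X_n)|\big)^{\theta^n}.
\end{equation}

\emph{Step 3: the chain becomes subcritical.} For $a\in X$ we have $|Z(t_X)/Z(t_{X-a})|=|1+t_a(r_a(t_X)-1)|\le2K$. Hence $W(X)\le(2K)^4W(X-a)$. In each step, conditionally on all other bonds, a bond therefore survives with probability at most
\[
p=\big(1+s_0(2K)^{-4}/4\big)^{-1}<1.
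\]
It follows that $\Pr[C\subseteq X_n]\le p^{n|C|}$ for every set $C$.

If the component of $e$ in $X+e$ lies inside $B_R(e)$, then $h(X)=0$, because the other components cancel from both ratios. Otherwise $X$ contains a path of $R$ distinct bonds that starts next to $e$. There are at most $(2\Delta)^R$ such paths. Choose $n$ with $2\Delta p^n\le e^{-1}$. Then $\mathbb E|h(X_n)|\le e^{-R}$, and Eq.~\eqref{eq:chain} gives the lemma with $\xi=\theta^{-n}$.
\end{proof}

\subsection{Switching on weakly interacting bonds}

\begin{lemma}[Filling the gap between the disks]\label{lem:fill}
Let $0<\rho\le1/4$. Let $Q$ be multi-affine in $s\in\mathbb C^J$ with no zero on $\Omega_\rho^J$. Suppose that $q_e=Q|_{s_e=1}/Q|_{s_e=0}$ obeys $|q_e-1|\le\rho/16$ there, for every $e\in J$. Then $Q$ has no zero on $\Sigma_{\rho/4}^J$. Moreover, for any multi-affine $\tilde Q$, each value of $\tilde Q/Q$ on $\Sigma_{\rho/4}^J$ is a convex combination of its values on $\Omega_\rho^J$.
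\end{lemma}

\begin{proof}
By induction on $\Lambda\subseteq J$, we prove both claims at points $s\in\Sigma_{\rho/4}^\Lambda\times\Omega_\rho^{J\setminus\Lambda}$, using in the convex combination only points that agree with $s$ outside $\Lambda$. The case $\Lambda=\emptyset$ is trivial.

Take $e\notin\Lambda$ and fix all other coordinates. The induction hypothesis at $s_e=0$, with $\tilde Q=Q|_{s_e=1}$, shows that $q=q_e(s)$ still obeys $|q-1|\le\rho/16$. So $Q=(1+s_e(q-1))\,Q|_{s_e=0}$ is nonzero for $s_e\in\Sigma_\rho$. For any $\tilde Q$, the ratio $\tilde Q/Q$ is an affine function of
\[
\pi(s_e)=\frac{s_eq}{1+s_e(q-1)}=s_e+\frac{s_e(1-s_e)(q-1)}{1+s_e(q-1)}.
\]
The inverse of $\pi$ has the same form, with $1/q$ in place of $q$. Both maps move points of $\Sigma_\rho$ by less than $\rho/4$. Therefore
\[
\pi(\Sigma_{\rho/4})\subseteq\Sigma_{\rho/2}=\operatorname{conv}\Omega_{\rho/2}\subseteq\operatorname{conv}\pi(\Omega_\rho).
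\]
So each value with $s_e\in\Sigma_{\rho/4}$ is a convex combination of values with $s_e\in\Omega_\rho$. The induction hypothesis applies to those.
\end{proof}

\subsection{A locally defined zero-free path}

Put $\rho=\varepsilon/(8K)$ and $\rho'=\varepsilon\rho/(128K^3)$. Choose $R$ with $2K^2e^{-R/\xi}\le\rho/32$, and let $b=(2\Delta)^{R}$, which bounds $|B_R(e)|$. Color the bonds with $1,\dots,b$ so that distinct bonds within distance $R$ get different colors.

Fix $X\subseteq E$. For $e\in X$, let $Y_e$ be the set of bonds in $X\cap B_R(e)$ of lower color than $e$, and let $\lambda_e=\lambda_e(X)=r_e(Y_e)$. Define
\begin{equation}\label{eq:Q}
Q_X(s)=\sum_{B\subseteq X}c(B)\prod_{e\in B}\frac{s_e}{\lambda_e}\prod_{e\in X\setminus B}(1-s_e)
=Z(t)\prod_{e\in X}\Big(1-s_e+\frac{s_e}{\lambda_e}\Big),
\end{equation}
where $t_e=s_e/(s_e+\lambda_e(1-s_e))$ on $X$ and $t_e=0$ elsewhere. By Eq.~\eqref{eq:annulus}, $|s_e|\le\rho$ implies $|t_e|\le2K|s_e|$, and $|1-s_e|\le\rho$ implies $|1-t_e|\le2K|1-s_e|$. So for $s\in\Omega_\rho^X$ we have $t\in\Omega_{\varepsilon/4}^E$ and $Q_X(s)\ne0$. The ratios of Lemma~\ref{lem:fill} are $q_e=r_e(t)/\lambda_e$.

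Let $\mathcal D_j$ be the set of $s$ with $|s_e-1|\le\rho'$ on colors below $j$, with $s_e\in\Sigma_{\rho'}$ on color $j$, and with $|s_e|\le\rho'$ on colors above $j$.

\begin{lemma}\label{lem:stage}
$Q_X$ has no zero on any $\mathcal D_j$.
\end{lemma}

\begin{proof}
Fix the coordinates of colors other than $j$ as in $\mathcal D_j$, and let those of color $j$ range over $\Omega_\rho$. Take $e\in X$ of color $j$. Let $t'$ equal $t$ on $B_R(e)$ and zero elsewhere. Lemma~\ref{lem:local} gives $|r_e(t)-r_e(t')|\le2Ke^{-R/\xi}$.

The ratio $r_e$ does not depend on $t'_e$, so we may now set $t'_e=0$. No other bond of $B_R(e)$ has color $j$, so every coordinate of $t'-1_{Y_e}$ has modulus at most $2K\rho'$. The function $\zeta\mapsto r_e(1_{Y_e}+\zeta(t'-1_{Y_e}))-\lambda_e$ vanishes at $0$ and is bounded by $2K$ for $|\zeta|\le\varepsilon/(2K\rho')$. The Schwarz lemma gives $|r_e(t')-\lambda_e|\le4K^2\rho'/\varepsilon$. Altogether,
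\[
|q_e-1|\le K\big(2Ke^{-R/\xi}+4K^2\rho'/\varepsilon\big)\le\rho/16.
\]
Since $\rho'\le\rho/4$, Lemma~\ref{lem:fill} finishes the proof.
\end{proof}

Consider the path $[0,1]\to[0,1]^b$ that raises the $b$ coordinates from $0$ to $1$ one after another. Approximate each coordinate within $\rho'/4$ by a polynomial with the same end values. On a thin enough $\Sigma_{\rho''}$, these polynomials stay within $\rho'/2$ of a point of the path. Compose them with the Riemann map from the unit disk onto the interior of $\Sigma_{\rho''}$ that sends $0$ to $0$ and some $z_0\in(0,1)$ to $1$. Give each bond the function of its color. We obtain an analytic map $s(z)$ on the unit disk, independent of $X$, such that
\begin{enumerate}
\item[(i)] $s_e(0)=0$ and $s_e(z_0)=1$ for all $e$;
\item[(ii)] for each $z$, the polydisk of radius $\rho'/2$ around $s(z)$ lies in some $\mathcal D_j$.
\end{enumerate}
The number $z_0$ depends only on $\varepsilon$ and $\Delta$.

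\subsection{Completing the proof}

By Lemma~\ref{lem:stage}, there is an analytic logarithm $\ell_X(z)=\log Q_X(s(z))$ with $\ell_X(0)=0$. Using principal values for $\log\lambda_e$, define
\begin{equation}\label{eq:fdef}
f(X)=\sum_{e\in X}\log\lambda_e(X)+\ell_X(z_0).
\end{equation}
Equation~\eqref{eq:Q} at $s=1$ gives $e^f=c$. Each $\lambda_e(X)$ depends only on the component of $e$ in $X$, so $Q_X$ factorizes over components. Hence $f$ is a free energy.

\emph{Degree.} By (i), the coefficient of $z^j$ in $\ell_X$ is a fixed linear combination of the Taylor coefficients of $\log Q_X$ at $s=0$ of order at most $j$. Each of these involves at most $j$ variables $s_e$. Setting the other variables to zero in Eq.~\eqref{eq:Q} shows that it depends on $X$ only through $X_e$ and $\lambda_e(X)$ for those bonds. This is at most $bj$ bits. So the coefficient of $z^j$ has degree at most $bj$ in $X$.

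\emph{Size.} Let $e\in X$. The sum in Eq.~\eqref{eq:Q} is linear in each of the vectors $u_a=(1-s_a,\,s_a/\lambda_a(X))$. We obtain $Q_{X-e}$ from it by replacing $u_e$ by $u'_e=(1,0)$, and $u_a$ by $u'_a=(1-s_a,\,s_a/\lambda_a(X-e))$ for the other $a\in X\cap B_R(e)$. Write
\[
u'_a=x_au_a+y_a\frac{\partial u_a}{\partial s_a},\qquad x_a=u'_{a,0}+\lambda_a(X)u'_{a,1},\qquad y_a=\lambda_a(X)u'_{a,1}-s_ax_a.
\]
At $s=s(z)$ we have $|x_a|\le4K^2$ and $|y_a|\le10K^2$. By (ii) and Lemma~\ref{lem:asano}, the mixed derivative of $Q_X$ in a set $B$ of variables is at most $(2/\rho')^{|B|}|Q_X|$ in modulus. Therefore
\[
|Q_{X-e}(s(z))|\le(4K^2+20K^2/\rho')^b\,|Q_X(s(z))|.
\]
So $\ell_{X-e}-\ell_X$ vanishes at $0$, and its real part is bounded above on the unit disk by a constant. By Carath\'eodory's inequality, its Taylor coefficients are at most twice that constant in modulus.

The contribution of the sum in Eq.~\eqref{eq:fdef} to $\partial_ef$ is bounded by a constant, and depends only on the at most $b^2$ bits in $B_{2R}(e)$. Thus $\partial_ef$ has the form~\eqref{eq:graded} with $\theta=z_0$ and $k=b$. This proves (b).

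For the ratios, take $X\subseteq E-e$ and define $\tilde Q_X$ as in Eq.~\eqref{eq:Q}, with $c(B+e)$ in place of $c(B)$. On $\Omega_\rho^X$ we have $|\tilde Q_X/Q_X|=|r_e(t)|\le K$. By Lemma~\ref{lem:fill} this bound extends to every $\mathcal D_j$. The function $z\mapsto(\tilde Q_X/Q_X)(s(z))$ is therefore bounded by $K$, and it equals $r_e(X)$ at $z_0$. Its $j$th Taylor coefficient has modulus at most $K$ and, as above, degree at most $bj$. So $r_e$ is expandable. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Convergence for screened PEPS}

We prove Theorem~\ref{thm:peps}. Color the bonds so that distinct bonds within distance $2R+1$ get different colors. Bonds of one color then have disjoint patches, and $L=O(R^d)$ colors suffice. Let $\BB_v$ be the ball of radius $2L(2R+1)$ around the vertex $v$. Let $b=O(R^{d(d+1)})$ bound both the number of vertices and the number of bonds in any $\BB_v$. We choose $\eta_0$ so that
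\begin{equation}\label{eq:eta}
\eta\le\frac1{1500\,b^2}.
\end{equation}

\subsection{A circuit of nearly unitary gates}

Let $\mathbb A_Y$ be the single-layer contraction of the patch of $e$. It maps the open legs to the physical spaces of the patch and the ancillas of $B_R(e)$, and $\Gamma_Y=\mathbb A_Y^\dagger\mathbb A_Y$. By Eq.~\eqref{eq:screen}, the rule
\begin{equation}\label{eq:gate}
\sM\,\mathbb A_Y=\lambda^{-1/2}\mathbb A_{Y+e}
\end{equation}
defines a bijection $\sM$ between the two ranges that changes squared norms by a factor in $[1-\eta,1+\eta]$. Extend it by a unitary between the orthogonal complements of the ranges. We obtain an invertible operator $\sM=\sM_{e,Y}$ on the patch with $\|\sM^\dagger\sM-1\|\le\eta$. Its polar unitary $u_{e,Y}$ satisfies $\|\sM-u\|\le\eta$ and $\|\sM^{-1}-u^\dagger\|\le\eta$. Fix these choices for every pair $(e,Y)$.

Equation~\eqref{eq:gate} holds for every input on the open legs. So for every $X\not\ni e$,
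\begin{equation}\label{eq:add}
\psi_{X+e}=\sqrt\lambda\;\sM_{e,X\cap B_R(e)}\,\psi_X.
\end{equation}
Start from the product state $\psi_\emptyset\propto\bigotimes_v|0_v\rangle$ and add the bonds of $X$ color by color. This gives $\psi_X\propto\mathcal M\psi_\emptyset$, where $\mathcal M$ is a circuit of depth $L$ with one gate for each bond of $X$. In particular $\psi_X\ne0$. The gate on the patch of $e$ depends only on $X\cap B_R(e)$.

Let $U$ be the same circuit with each gate replaced by its polar unitary. Put $S=U^\dagger\mathcal M$ and $\Psi=U^\dagger\psi_X/\|\psi_X\|$, so that $\Psi\propto S\psi_\emptyset$.

\subsection{Exact local resets}

Let $p_v=|0_v\rangle\langle0_v|$.

\begin{lemma}\label{lem:reset}
For every vertex $v$ there is a unitary $W_v$ on $\BB_v$, depending only on the bits of $X$ inside $\BB_v$, such that $\|W_v-1\|\le16b\eta$ and $p_vW_v\Psi=W_v\Psi$.
\end{lemma}

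\begin{proof}
Write $p=p_v$. The idempotent $\tilde p=SpS^{-1}$ fixes $\Psi$. Gates outside the light cone of $v$ cancel against their inverses. A patch has diameter at most $2R+1$ and $S$ has $2L$ layers, so $\tilde p$ acts on $\BB_v$ and depends only on the bits there. At most $b$ gates of $\mathcal M$ remain, so
\[
\|\tilde p-p\|=\|\mathcal Mp\mathcal M^{-1}-UpU^\dagger\|\le(1+\eta)^{2b}-1\le4b\eta.
\]
Let $\Pi$ be the orthogonal projector onto the range of $\tilde p$. We have $(1-p)\Pi=(1-p)(\tilde p-p)\Pi$ and $(1-\Pi)p=(1-\Pi)(p-\tilde p)$. Since $\Pi-p=(1-p)\Pi-p(1-\Pi)$, it follows that $\|\Pi-p\|\le8b\eta$.

The operator $T=p\Pi+(1-p)(1-\Pi)$ obeys $T-1=(2p-1)(\Pi-p)$ and $T\Pi=pT$, and $T^\dagger T$ commutes with $\Pi$. Its polar unitary $W_v$ therefore satisfies $W_v\Pi=pW_v$ and $\|W_v-1\|\le2\|T-1\|\le16b\eta$. Finally, $\Pi\Psi=\Psi$.
\end{proof}

Write $\langle O\rangle=\langle\Psi|O|\Psi\rangle$. Define linear maps on operators by
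\[
\mathsf R_v(O)=\langle0_v|O|0_v\rangle\otimes1_v,\qquad
\mathsf V_v(O)=W_v^\dagger\,\mathsf R_v(W_vOW_v^\dagger)\,W_v-\mathsf R_v(O).
\]
The vector $W_v\Psi$ has site $v$ in the state $|0_v\rangle$, so $\mathsf R_v$ does not change expectations in it. This gives the exact identity
\begin{equation}\label{eq:rec}
\langle O\rangle=\langle\mathsf R_v(O)\rangle+\langle\mathsf V_v(O)\rangle.
\end{equation}
The map $\mathsf R_v$ removes $v$ from the support of $O$ and does not increase the norm. The map $\mathsf V_v$ adds at most $\BB_v$ to the support, and $\|\mathsf V_v(O)\|\le64b\eta\|O\|$.

\subsection{A subcritical recursion}

Let $O$ be supported in a vertex set $\Lambda$. Apply Eq.~\eqref{eq:rec} at the first vertex $v$ of $\Lambda$, in a fixed order. Continue on the first term with the set $\Lambda-v$, and on the second with the set $\Lambda\cup\BB_v$. A branch ends when its set is empty, and its operator is then a scalar. The tree of branches does not depend on $X$.

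A branch with $j$ steps of type $\mathsf V$ has at most $n_j=|\Lambda|+j(b+1)$ steps in total, and the positions of the $\mathsf V$ steps determine it. The number of such branches is at most
\[
\binom{n_j}{j}\le(b+1)^j\Big(1+\frac1{b+1}\Big)^{n_j}\le e^{|\Lambda|/(b+1)}\big(e(b+1)\big)^j.
\]
Let $g^{(j)}$ be the sum of their scalars. By Eq.~\eqref{eq:eta}, $64b\eta\cdot e(b+1)\le1/4$. Hence
\begin{equation}\label{eq:branch}
|g^{(j)}|\le e^{|\Lambda|/(b+1)}\,4^{-j}\,\|O\|.
\end{equation}
The same bound holds for the sum of expectations over all branches halted at their $j$th step of type $\mathsf V$, because $|\langle O'\rangle|\le\|O'\|$ for every $O'$. The remainder thus tends to zero, and $\langle O\rangle=\sum_jg^{(j)}$. Each branch in $g^{(j)}$ depends on $X$ only through $O$ and at most $bj$ further bits.

\emph{Observables.} For $O$ on $k$ sites we have $\langle O\rangle_X=\langle U^\dagger OU\rangle$. The operator $U^\dagger OU$ is supported in $k$ of the balls $\BB_v$ and depends only on the at most $bk$ bits inside them. So $\deg g^{(j)}\le b(j+k)$ and $|g^{(j)}|\le e^k4^{-j}\|O\|$. Equation~\eqref{eq:graded} and Lemma~\ref{lem:cutoff} give the stated error bound.

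\emph{Free energy.} The increment $\partial_ef$ does not depend on $X_e$, so let $X\not\ni e$. By Eq.~\eqref{eq:add},
\[
\partial_ef(X)=\log\lambda+\log\big(1+\langle U^\dagger(\sM^\dagger\sM-1)U\rangle\big).
\]
The first term is at most $\log K$ in modulus and depends on at most $b$ bits. The operator in the second term has norm at most $\eta$. Its support, and the bits on which it depends, lie in $\BB_v$ for an endpoint $v$ of $e$. So its expansion has $\deg g^{(j)}\le b(j+1)$ and $|g^{(j)}|\le e\eta\,4^{-j}$.

The function $H(z)=\sum_jz^{j+1}g^{(j)}$ obeys $|H|\le4e\eta\le1/2$ for $|z|\le2$. The $j$th Taylor coefficient of $\log(1+H(z))$ therefore has modulus at most $2^{-j}$, and it has degree at most $bj$ in $X$. Evaluating at $z=1$ puts $\partial_ef$ in the form~\eqref{eq:graded}. This is statement (b) of Theorem~\ref{thm:main}, and (a) and (c) follow. \qed

\section{Screening from a gap}

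We prove Theorem~\ref{thm:gap}. We use the detectability lemma in the form of Ref.~\cite{AAV}: \emph{Let $h_1,\dots,h_n$ be orthogonal projectors, each commuting with all but at most $g$ of the others. Suppose $\sum_ih_i$ has no eigenvalue in $(0,\gamma)$, and let $P$ project onto its kernel. Then $\|\prod_i(1-h_i)-P\|\le(1+\gamma/g^2)^{-1/2}$, for any order of the product.}

In this section, constants depend only on the parameters listed in Theorem~\ref{thm:gap}.

\emph{Clustering.} Let $P$ project onto the kernel of one of the Hamiltonians~\eqref{eq:ham}. Arrange its terms in at most $2\Delta$ layers with disjoint supports, and let $\mathsf D$ be the product of all factors $1-h$, layer by layer. Let $O$ act on the endpoints of $e$, and let $O'$ act on the endpoints of a bond at distance $R+1$ from $e$. Put $n=\lfloor(R-1)/(2\Delta)\rfloor$.

In $PO'\mathsf D^nOP$, the factors outside the light cone of $O$ are absorbed by the right-hand $P$. The remaining factors commute with $O'$ and are absorbed by the left-hand $P$. Thus $PO'\mathsf D^nOP=PO'OP$. Since $\mathsf D^n-P=(\mathsf D-P)^n$ for $n\ge1$, there are constants $C,\xi$ with
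\begin{equation}\label{eq:clustering}
\|PO'OP-PO'POP\|\le Ce^{-R/\xi}\|O\|\|O'\|.
\end{equation}

\emph{The cavity ratio as an observable.} Fix $e$ and $Y\subseteq B_R(e)-e$. Let $a_1,\dots,a_q$ be the bonds at distance exactly $R+1$ from $e$, so that $q=O(R^d)$. Let $\GG_i$ be the kernel of the Hamiltonian~\eqref{eq:ham} with $X=Y$ and $X'=(B_R(e)\setminus Y)\cup\{a_1,\dots,a_i\}$, and let $P_i$ project onto it. The maps $A_v$ are invertible. So $\GG_i$ is the image under $\bigotimes_vA_v$ of the vectors that equal $\phi^1$ on $X$, equal $\phi^0$ on $X'$, and are arbitrary on the remaining bonds.

For an operator $o$ on the space of a bond $(v,w)$, write $[o]=(A_v\otimes A_w)\,o\,(A_v\otimes A_w)^{-1}$. Then $\|[o]\|\le\nu^{-2}\|o\|$. The operator $\mathsf K=\big[\,|\phi_e^1\rangle\langle\phi_e^0|\,\big]/\|\phi_e^0\|^2$ restores the bond $e$ in any vector of $\GG_0$, and the analogous operator with $\phi_e^0$ and $\phi_e^1$ exchanged cuts it again. We have $\|\phi_e^1\|^2=D$ and $1\le\|\phi_e^0\|^2\le\Theta$. Hence $O=\mathsf K^\dagger\mathsf K$ has bounded norm, and its expectations in unit vectors of $\GG_0$ lie in $[1/K,K]$ for a constant $K$. Let $\mathcal I_i$ be the interval of its expectations in unit vectors of $\GG_i$.

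\emph{Fixing the boundary one bond at a time.} Let $x$ be an endpoint of $\mathcal I_{i-1}$, and let $\Psi\in\GG_{i-1}$ be a unit vector with $P_{i-1}O\Psi=x\Psi$. Let $\hat\phi=\phi^0_{a_i}/\|\phi^0_{a_i}\|$, and let $|j\rangle$ run over an orthonormal basis of the $D^4$-dimensional space of the bond $a_i$. Since
\[
\sum_j\big[\,|j\rangle\langle\hat\phi|\,\big]\big[\,|\hat\phi\rangle\langle j|\,\big]=1,
\]
one of the operators $B=[\,|\hat\phi\rangle\langle j|\,]$ satisfies $\|B\Psi\|\ge\nu^2/D^4$. The vector $B\Psi$ lies in $\GG_i$, and $B$ commutes with $O$. Equation~\eqref{eq:clustering} with $O'=B^\dagger B$ gives
\[
\big|\langle B\Psi|O|B\Psi\rangle-x\|B\Psi\|^2\big|=\big|\langle\Psi|B^\dagger B\,(1-P_{i-1})\,O|\Psi\rangle\big|\le C'e^{-R/\xi}.
\]
So both endpoints of $\mathcal I_{i-1}$ are within $C''e^{-R/\xi}$ of $\mathcal I_i$.

In $\GG_q$, every bond touching the patch is fixed, and those leaving the patch are cut. Each vector of $\GG_q$ is thus one fixed state on the patch times a state on the rest. So $\mathcal I_q$ is a single point $\lambda\in[1/K,K]$, and all of $\mathcal I_0$ lies within $qC''e^{-R/\xi}$ of $\lambda$.

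Finally, let $\zeta$ be any vector on the open legs of the patch, and let $\Xi$ be any unit vector on the remaining tensor factors. Then $\mathbb A_Y\zeta\otimes\Xi$ lies in $\GG_0$, and $\mathsf K$ maps it to $\mathbb A_{Y+e}\zeta\otimes\Xi$. Hence Eq.~\eqref{eq:screen} holds with $\eta=KqC''e^{-R/\xi}=O(R^de^{-R/\xi})$. For a large enough constant $R$ this is below $\eta_0R^{-2d(d+1)}$. \qed

\end{document}
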